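# On the Survival of Condensation in Neural Networks: A Critical Initialization Exponent for the Secondary Plateau

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-layer tanh network of width $m$, initialized at scale $m^{-\alpha}$ with $\alpha>1/2$, first condenses onto a line and then rests on a long secondary plateau. In the known description of these stages, the only leading-order effect of $\alpha$ is to delay the first descent. We ask whether the network is still condensed when it leaves the plateau. For data that preserve the line and allow an escape along it, we prove that this happens if and only if $\alpha\ge\alpha_{\rm c}$, where $\alpha_{\rm c}$ is an explicit ratio of moments of the data. The slope of the loss at the exit jumps at $\alpha_{\rm c}$. For a teacher with equal orthogonal tanh neurons, $\alpha_{\rm c}=1$. The effect can also be permanent. For any prescribed $\alpha_1>\dots>\alpha_n>1/2$, we construct $2n+2$ weighted data points on which the final interpolant changes the input variable it uses exactly when $\alpha$ crosses some $\alpha_j$.

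## 1 Introduction

Training from small weights produces loss curves with long flat stretches. It also produces condensation, in which the input weights gather along a few directions. For two-layer networks of width $m$ with weights drawn at scale $m^{-\alpha}$, the phase diagrams of [2, 3] place condensation in the range $\alpha>1/2$.

Chen, Luo and Wang [1] followed the loss in this range through three stages. An initial plateau gives way to a descent near time $(\alpha-\frac12)\log m$. A secondary plateau follows and lasts much longer than $\log m$. On that plateau the network is condensed on a line, and its state is the same for every $\alpha$ to leading order. It is tempting to conclude that $\alpha$ merely shifts the loss curve in time.

This paper asks whether the network is still condensed when the secondary plateau ends. The answer depends on $\alpha$, with a sharp threshold. The first two stages leave the initial weights transverse to the line almost untouched. The secondary plateau then amplifies those of one neuron by a power of $m$ determined by the data. The competition between this power and $m^{-\alpha}$ decides which nonlinear feature is learned first.

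## 2 Main Results and Related Works

### 2.1 Main results

We study gradient flow on the square loss for $f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x)$. All parameters are initially independent $N(0,m^{-2\alpha})$, with $\alpha>1/2$. Let $\omega_0\cdot x$ be the best linear fit of the target, and let $h$ be its residual. The weights condense on the line $\mathbb R\omega_0$.

We consider data for which an exactly condensed network would stay condensed forever, and on which the cubic term of $\sigma$ drives growth along the line (Assumption 3). Define

$$
\alpha_{\rm c}=\max_{v\perp\omega_0,\ |v|=1}\ \frac{\mathbb E[h(x)\,(\omega_0\cdot x)\,(v\cdot x)^2]}{\mathbb E[h(x)\,(\omega_0\cdot x)^3]}.\tag{1}
$$

- **Secondary plateau stage.** The number $\alpha_{\rm c}$ is a phase boundary.

  **Theorem A** (Informal statement of Theorem 1: critical exponent). *As $m\to\infty$, the network leaves the secondary plateau condensed if and only if $\alpha\ge\alpha_{\rm c}$. For $\alpha<\alpha_{\rm c}$, the loss leaves the plateau with a strictly steeper slope.*

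  For a teacher proportional to $\sum_{j\le d}\tanh(x_j)$ we obtain $\alpha_{\rm c}=1$ (Corollary 1). The first nonlinear neuron points along one teacher neuron if $\alpha<1$, and along their average if $\alpha\ge1$. The two exit slopes differ by the factor $d^{1/4}$.

- **Secondary descent stage.** There can be any number of thresholds, and their effect can last until the end of training.

  **Theorem B** (Informal statement of Theorem 2: prescribed thresholds). *Given $\alpha_1>\dots>\alpha_n>\alpha_{n+1}=1/2$, there is a finite data set with $n$ marked input variables such that, for $\alpha_{j+1}<\alpha<\alpha_j$, gradient flow converges to an interpolant that uses the $j$-th marked variable and none of the other marked variables.*

### 2.2 Related works

- **Initialization scale.** The works [1, 2, 3] identify the boundary $\alpha=1/2$ and describe early training beyond it. The departure from the secondary plateau is treated heuristically in [1]. Our Section 4 sharpens the early estimates of [1], and borrows its logistic equation and its use of dissipation in the transverse directions. The scale dependence studied in [4, 5] concerns the passage from the kernel regime to the rich regime. Our thresholds all lie in the range where the initial norm tends to zero.

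- **Specialization.** The symmetric plateau of committee machines, and the logarithmic dependence of its length on the initial asymmetry, go back to [6, 7]. Li, Li, Wu and Wang [8] prove collapse followed by splitting for two ReLU neurons. Zhou, Barbier and Goldt [9] estimate specialization times from extreme overlaps under a Gaussian closure. Plateaus after the linear component is learned are analysed in a two-timescale regime in [11, 12]. In the mean-field limit, symmetries of the data are preserved [10]. We know of no counterpart of the threshold (1) in this literature. It arises from taking large width and small initialization together.

- **Methods.** Small neurons are known to follow a homogeneous correlation flow and to race each other to escape [13, 14, 15]. Tracking logarithms of small coordinates along a chain of saddles is standard for heteroclinic networks [16, 17] and diagonal linear networks [18]. We use both ideas. The additional ingredient is a reduction to one neuron whose transverse errors are proportional to the transverse weights.

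Section 3 sets up the problem. Section 4 treats the first two stages, Section 5 the secondary plateau, and Section 6 the rest of training. The appendix collects facts about the initialization.

## 3 Preliminaries

### 3.1 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, and $\mathbb E$ for the expectation over $x\sim\rho$. Let $\mathbf a=(a_k)_k$, let $W$ be the matrix with columns $w_k$, and let $q_k=|(a_k,w_k)|$. Set

$$
L=\log m,\qquad \varepsilon=m^{1/2-\alpha},\qquad \zeta=\varepsilon+m^{-1/2}.
$$

The data, $\sigma$ and $\alpha$ are fixed as $m\to\infty$. "With high probability" means with probability tending to one. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ and $\asymp$ depend only on the data and $\sigma$. The symbol $\tilde O$ also allows dependence on $\alpha$ and powers of $L$. Derivatives of norms are upper Dini derivatives.

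### 3.2 Problem formulation

The loss is $R(\theta)=\frac12\mathbb E(f_\theta-f)^2$, and $\dot\theta=-\nabla R$. The flow exists for all time because $|\theta(t)-\theta(t')|^2\le|t-t'|\,R(\theta(0))$.

**Assumption 1** (Data). The probability measure $\rho$ on $\mathbb R^d$, $d\ge2$, has compact support, and $f$ is bounded on it. The matrix $\Sigma=\mathbb E[xx^{\sf T}]$ is positive definite, and $\mathbb E[fx]=\Sigma\omega_0=\omega_0$ for a unit vector $\omega_0$.

The setting of [1] is the case $\Sigma=I$.

**Assumption 2** (Activation). The function $\sigma$ is smooth and odd, and $\sigma'(0)=1$.

Put

$$
h=f-\omega_0\cdot x,\qquad R_{\rm lin}=\tfrac12\mathbb Eh^2,\qquad P(w)=\tfrac{\sigma'''(0)}6\,\mathbb E[h(x)(w\cdot x)^3].
$$

Then $\mathbb E[hx]=0$, and $R_{\rm lin}$ is the height of the secondary plateau.

Let $V\ni\omega_0$ be a subspace, with orthogonal projections $\Pi$ onto $V$ and $Q=I-\Pi$. We call $V$ *invariant* if

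$$
\mathbb E[Qx\mid\Pi x]=0\quad\text{and}\quad\mathbb E[f(x)Qx\mid\Pi x]=0.
$$

For example, the fixed space of a finite orthogonal group preserving $\rho$ and $f$ is invariant.

**Assumption 3** (Condensed escape is possible). The line $\mathbb R\omega_0$ is invariant, and $\gamma:=P(\omega_0)>0$.

These assumptions hold throughout. Let $Q_0$ be the projection onto $\omega_0^\perp$. After the first descent $|W|\asymp1$, so condensation means $|Q_0W|\to0$.

Let $\psi(z)=\sigma(z)-z$ and $F=f-f_\theta$, and define

$$
\lambda=\mathbb E[Fx],\qquad N(w)=\mathbb E[F\psi(w\cdot x)],\qquad \mu=\omega_0-W\mathbf a.
$$

The flow reads

$$
\dot a_k=\lambda\cdot w_k+N(w_k),\qquad \dot w_k=a_k\big(\lambda+\nabla N(w_k)\big).\tag{2}
$$

For an invariant subspace, set $S=\sum_kq_k^4$ and $D=\sum_kq_k^3|Qw_k|$.

**Lemma 1** (Estimate of higher order terms). *Let $\theta$ and $w$ lie in balls of a fixed radius, on which the constants may depend.*

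*(i) $\lambda=\Sigma\mu+O(S)$ and $Q\lambda=\Sigma Q\mu+O(D)$.*

*(ii) $|Q\nabla P(w)|\le C|w||Qw|$, and*

$$
|\nabla(N-P)(w)|\le C(|\mu|+S+|w|^2)|w|^2,
$$

$$
|Q\nabla(N-P)(w)|\le C(|\mu|+S+|w|^2)|w||Qw|+C(|Q\mu|+D)|w|^2.
$$

*(iii) Write $|v|_\Sigma^2=v\cdot\Sigma v$. If $|\mathbf a|^2\ge\frac12$ and $S$ is small enough, then*

$$
\tfrac{d}{dt}|\mu|_\Sigma\le-c|\mu|_\Sigma+CS,\qquad 
\tfrac d{dt}|Q\mu|_\Sigma\le-c|Q\mu|_\Sigma+C(D+|\lambda||QW|).
$$

*(iv) $|Q\dot W|\le C|QW|$.*

*(v) $R\ge R_{\rm lin}-CS$ and $R=R_{\rm lin}-\sum_ka_kP(w_k)+O(|\mu|^2+\sum_kq_k^6)$.*

*Proof.* We have $F=h+\mu\cdot x-\sum_la_l\psi(w_l\cdot x)$. Let $\bar F$ be the residual obtained by replacing each $w_l$ by $\Pi w_l$. On the support of $\rho$, both $F-h$ and $\bar F-h$ are $O(|\mu|+S)$, and $F-\bar F=Q\mu\cdot x+O(D)$. By invariance, $hQx$ and $\bar FQx$ are orthogonal to every bounded function of $\Pi x$. This gives (i).

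Let $\psi_5(z)=\psi(z)-\sigma'''(0)z^3/6$. Then

$$
\nabla(N-P)(w)=\mathbb E[(\bar F-h)\psi'(w\cdot x)x]+\mathbb E[h\psi_5'(w\cdot x)x]+\mathbb E[(F-\bar F)\psi'(w\cdot x)x].
$$

After applying $Q$, the first two terms vanish when $w$ is replaced by $\Pi w$, and so does $Q\nabla P(w)$. Taylor's theorem gives (ii).

By (2),

$$
\dot\mu=-(|\mathbf a|^2I+WW^{\sf T})\lambda-\sum_k\big(N(w_k)w_k+a_k^2\nabla N(w_k)\big).
$$

The sum is $O(S)$. By (i) and (ii), $Q\dot\mu=-|\mathbf a|^2\Sigma Q\mu+O(D+|\lambda||QW|+S|Q\mu|)$. Pairing these identities with $\Sigma\mu$ and $\Sigma Q\mu$ gives (iii).

Part (iv) follows from (2), (i), (ii) and $|Q\mu|+D\le C|QW|$. For (v), expand $\frac12\mathbb EF^2$ and use $\mathbb E[hx]=0$ and $S^2\le|\theta|^2\sum_k q_k^6$. ∎

### 3.3 The critical exponent: an intuitive discussion

After the first descent, a neuron has size about $m^{-1/2}$ along $\omega_0$ and $m^{-\alpha}$ across it. On the plateau, $\dot w\approx a\nabla P(w)$. Write $w=b\omega_0+z$, with $z$ in the maximizing direction of (1). Then

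$$
\dot b\approx3\gamma ab^2,\qquad \dot z\approx6\gamma\alpha_{\rm c}\,abz,
$$

so $z\propto b^{2\alpha_{\rm c}}$. While $b$ grows from $m^{-1/2}$ to $1$, the transverse part grows from $m^{-\alpha}$ to $m^{\alpha_{\rm c}-\alpha}$.

The difficulty is that the other neurons together carry $\sqrt m$ times more transverse weight, and they act on this neuron for a time almost linear in $m$.

The direction of the escaping neuron will follow the vector field

$$
X(\omega)=\frac{\nabla P(\omega)}{3P(\omega)}-\omega\qquad\text{on }\{|\omega|=1,\ P(\omega)>0\}.
$$

We use three facts about $X$, each checked by differentiation. First, $\nabla P\cdot X=3P|X|^2$, so $P$ increases along orbits. Second, the equilibria are the directions of the nonzero solutions of $\nabla P(w)=3w$. Third, the linearization at an equilibrium is the symmetric operator $\nabla^2P/(3P)-I$ on the tangent space.

## 4 Initial Plateau and Descent Stages

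Let $b_k=\omega_0\cdot w_k$, $\lambda_0=\omega_0\cdot\lambda$ and $g_k=m^\alpha(a_k(0)+b_k(0))/\sqrt2$. The $g_k$ are independent standard Gaussians, independent of $Q_0W(0)$. From now on we work on the high-probability event of the appendix. In particular, $g_1=\max_k|g_k|$.

**Proposition 1** (State at the start of the secondary plateau). *Let $t_0=BL$, where $B$ is large enough in terms of $\alpha$ and the data. Uniformly in $k$,*

$$
(a_k,w_k)(t_0)=m^{-1/2}\big[g_k(1,\omega_0)+\tilde O(\zeta)\big],\qquad 
\sup_{t\le t_0}|Q_0w_k(t)-Q_0w_k(0)|=\tilde O(m^{-\alpha}\zeta).
$$

*Moreover $S=\tilde O(1/m)$ on $[0,t_0]$, $|\mu(t_0)|\le C/m$, and $|Q_0\mu(t_0)|\le C\varepsilon/m$.*

*Proof.* Put $Z=Q_0W$, with columns $z_k$, and $K(t)=\frac12\varepsilon^2\exp(2\int_0^t\lambda_0)$. Work on the maximal initial subinterval of $[0,t_0]$ on which

$$
K\le2,\quad\lambda_0\ge-L^{-2},\quad q_k\le L\sqrt{K/m},\quad|z_k|\le Lm^{-\alpha},\quad|\theta|\le10 .
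$$

There $K(t')\le2K(t)$ for $t'\le t$. Taking $Q=Q_0$, we also have $S=\tilde O(1/m)$, $D=\tilde O(\varepsilon/m)$ and $|Q_0\mu|+|Q_0\lambda|=\tilde O(\varepsilon)$. So (2) gives

$$
\tfrac d{dt}(a_k\pm b_k)=\pm\lambda_0(a_k\pm b_k)+\tilde O(\zeta\sqrt{K/m}).
$$

By variation of constants,

$$
a_k,\ b_k=\sqrt{K/m}\,\big(g_k+\tilde O(\zeta)\big)+O(\sqrt L\,m^{-\alpha}).\tag{3}
$$

Hence $\lambda_0=1-\sum_k a_kb_k+O(S)=1-K+\tilde O(\zeta)$, and $\dot K=2K(1-K+\tilde O(\zeta))$. It follows that $K\le1+\tilde O(\zeta)$ and $\lambda_0\ge-\tilde O(\zeta)$. For large $B$, it also follows that $K=1+\tilde O(\zeta)$ when $t\ge t_0/2$.

Since $Q_0\mu=-Z\mathbf a$, Lemma 1 gives

$$
\dot z_k=-a_k\Sigma Z\mathbf a+\tilde O(m^{-1-\alpha}).\tag{4}
$$

By (3) and (A1), $|Z(0)\mathbf a|=\tilde O(\varepsilon\zeta)$. For $\Delta=Z-Z(0)$, the term $-\Sigma\Delta\mathbf a\mathbf a^{\sf T}$ in $\dot\Delta$ is dissipative. Therefore

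$$
\tfrac d{dt}|\Delta|\le C|Z(0)\mathbf a|+\tilde O(\varepsilon/m).
$$

So $|\Delta|$ and $|Z\mathbf a|$ are $\tilde O(\varepsilon\zeta)$, and (4) gives the claimed bound on $z_k-z_k(0)$. All five conditions are strictly improved, so they hold up to $t_0$.

On $[t_0/2,t_0]$ we have $|\mathbf a|^2=1+o(1)$, $\sum_k q_k^6\le Cm^{-2}$ and $|Z|\le C\varepsilon$. Thus $S\le C/m$ and $D\le C\varepsilon/m$ by Cauchy–Schwarz. For large $B$, Lemma 1(iii) gives $|\mu|\le C/m$ on $[3t_0/4,t_0]$, and then $|Q_0\mu(t_0)|\le C\varepsilon/m$. ∎

## 5 Secondary Plateau Stage

We mark the end of the plateau by $T_\eta=\inf\{t:R(\theta(t))\le R_{\rm lin}-\eta\}$.

**Theorem 1** (Critical exponent). *There is $\eta_0>0$ such that, for fixed $\eta\in(0,\eta_0)$ and $\alpha>1/2$, with high probability $T_\eta<\infty$ and the following hold.*

*(i) If $\alpha\ge\alpha_{\rm c}$, then $\sup_{t\le T_\eta+T}|Q_0W(t)|=o(1)$ for every fixed $T$, and*

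$$
-\dot R(T_\eta)=\big(1+O(\sqrt\eta)\big)\,4\cdot3^{3/4}\sqrt\gamma\,\eta^{3/2}.
$$

*If also $\alpha_{\rm c}>1/2$, the ratio of $|Q_0W(T_\eta)|$ to $m^{\alpha_{\rm c}-\alpha}(\log m)^{-\alpha_{\rm c}}$ is bounded away from $0$ and $\infty$ in probability.*

*(ii) If $\alpha<\alpha_{\rm c}$, then $|Q_0W(T_\eta)|\ge c\eta^{1/4}$, and*

$$
-\dot R(T_\eta)\ge(1+c)\,4\cdot3^{3/4}\sqrt\gamma\,\eta^{3/2}.
$$

### 5.1 Reduction to one neuron

Write $w_1=r\omega$ with $|\omega|=1$, and let $r_0=r(t_0)$. Proposition 1 gives

$$
r_0=(1+o(1))\sqrt{2L/m},\qquad Q_0\omega(t_0)=\frac{\varepsilon}{g_1}\big(\xi+\tilde O(\zeta)\big),\tag{5}
$$

where $\xi$ is a standard Gaussian vector in $\omega_0^\perp$. We use $s=\log(r/r_0)$ as a new time, and a prime denotes $d/ds$. Set

$$
\bar S=r^4+\frac1m,\qquad \nu=\frac{\bar S}{r^2},\qquad\text{so that}\qquad\int_0^s\nu\le C\Big(r^2+\frac1L\Big).\tag{6}
$$

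For an invariant subspace, define

$$
\hat\phi(s)=\sup_{s'\le s}\frac{\bar S(s')}{\bar S(s)}|Q\omega(s')|,\qquad H(s)=\varepsilon+\hat\phi(s)+\int_0^s\nu\hat\phi .
$$

Mostly we need only the bound $H\le C(\varepsilon+\sup_{[0,s]}|Q\omega|)$.

**Proposition 2** (Reduced dynamics). *For every small enough constant $r_*$, the radius $r$ increases from $r_0$ to $r_*$ with $\dot r\asymp r^3$. During this time the following hold, with constants independent of $r_*$.*

*(i) The other neurons satisfy $q_k=\tilde O(m^{-1/2})$ and*

$$
\sum_{k\ge2}q_k^6\le Cm^{-2},\qquad\sum_{k\ge2}a_k^2\ge\tfrac23,\qquad\sum_{k\ge2}q_k^2\le3.
$$

*(ii) $|\mu|+|\lambda|+S\le C\bar S$, $P(\omega)\ge\gamma/2$, $r/2\le a_1\le2r$, and $a_1^2=r^2/3+O(r^4+L/m)$.*

*(iii) For every invariant subspace,*

$$
\omega'=X(\omega)+O(\nu),\qquad Q\omega'=QX(\omega)+O(\nu H),\qquad|QW|\le CH.\tag{7}
$$

*Proof.* Let $[t_0,\bar T)$ be the maximal interval on which $r<r_*$ and

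$$
\begin{gathered}
\dot r>0,\quad \tfrac r2<a_1<2r,\quad P(\omega)>\tfrac\gamma2,\quad|\theta|<10,\quad t-t_0<mL^{-3/4},\\
\int_{t_0}^t|\lambda|<\tfrac1{10},\qquad\int_{t_0}^tq_k^2<(\log L)^2\quad(k\ge2).
\end{gathered}\tag{8}
$$

These conditions hold at $t_0$ by Proposition 1 and Lemma 1. We improve each of them, which forces $r(\bar T)=r_*$.

**Step 1: the other neurons.** By (2), $|(\dot a_k,\dot w_k)|\le(|\lambda|+C_1q_k^2)q_k$ for a large constant $C_1$. Let $E_k=\exp\int_{t_0}^{\bar T}(|\lambda|+C_1q_k^2)$. Neuron $k$ then moves by at most $(E_k-1)q_k(t_0)$.

Suppose $|g_k|\le L^{1/4}$. As long as $q_k\le2q_k(t_0)$, the time bound in (8) gives $\int q_k^2\le CL^{-1/4}$. By continuity, $E_k\le1.11$.

The remaining indices $k\ge2$ number at most $m\exp(-\sqrt L/4)$ and have $E_k\le\exp(C(\log L)^2)$. Their contribution to each of the following sums is therefore negligible:

$$
\sum_{k\ge2}E_k^6q_k(t_0)^6\le\frac C{m^2},\qquad\sum_{k\ge2}E_k^4q_k(t_0)^2\le C,\qquad\sum_{k\ge2}E_k^2|Q_0w_k(t_0)|^2\le C\varepsilon^2.\tag{9}
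$$

Likewise, the neurons $k\ge2$ move by at most $0.11\sqrt2+o(1)$ in total Euclidean norm. This proves the three displayed bounds in (i) and improves $|\theta|<10$. It also gives $S\le C\bar S$.

**Step 2: the leading neuron.** Since $\bar S$ increases, Lemma 1(i) and (iii) give $|\mu|+|\lambda|\le C\bar S$. Hence

$$
\dot a_1=r^3\big(P(\omega)+O(\nu)\big),\quad\dot w_1=a_1r^2\big(\nabla P(\omega)+O(\nu)\big),\quad\dot r=a_1r^2\big(3P(\omega)+O(\nu)\big).\tag{10}
$$

Here $\nu\le r_*^2+1/L$ is small. So $\dot r\asymp r^3$, $\omega'=X+O(\nu)$, and $d(a_1^2)/d(r^2)=\frac13+O(\nu)$. The last relation, with $a_1(t_0)=(1+o(1))r_0$, gives the claims about $a_1$.

By (6), $P(\omega)$ can decrease by at most $C(r_*^2+1/L)$ over any time interval, and $\int|\lambda|\,dt\le C(r_*^2+1/L)$. Finally,

$$
\bar T-t\le C/r(t)^2,\qquad\text{and in particular}\qquad\bar T-t_0\le Cm/L.\tag{11}
$$

Only the last condition in (8) remains to be improved.

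**Step 3: transverse weights.** Let $\Lambda=|Q\mu|+D$ and $\mathcal J(t)=\int_{t_0}^t\Lambda$. Lemma 1 gives $|Q\dot w_k|\le Cq_k\Lambda+C_1q_k^2|Qw_k|$. So for $k\ge2$,

$$
|Qw_k(t)|\le E_k|Q_0w_k(t_0)|+CE_k^2q_k(t_0)\mathcal J(t).\tag{12}
$$

By (9), $(\sum_{k\ge2}|Qw_k|^2)^{1/2}\le C(\varepsilon+\mathcal J)$. Cauchy–Schwarz then yields

$$
D+|\lambda||QW|\le C\bar S\,(\varepsilon+\mathcal J+|Q\omega|).
$$

Lemma 1(iii), with $|Q\mu(t_0)|\le C\varepsilon/m$, now gives $\dot{\mathcal J}=\Lambda\le C\bar S(\varepsilon+\mathcal J+\hat\phi)$.

Since $\bar S\,dt\asymp\nu\,ds$ has bounded total mass, Gronwall's inequality gives $\mathcal J\le CH$. Therefore $\Lambda\le C\bar SH$ and $|QW|\le CH$. Lemma 1 then gives

$$
Q\dot w_1=a_1r^2\big(Q\nabla P(\omega)+O(\nu H)\big).
$$

Since $\omega'=\dot w_1/\dot r-\omega$ and $|Q\nabla P(\omega)|\le C|Q\omega|$, this proves (7).

**Step 4: no second neuron escapes.** Define $\chi$ by

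$$
\dot\chi=-\tfrac\gamma3b_1^2\chi(1-\chi),\qquad\chi(t_0)=1-L^{-2}.
$$

Let $t_1$ be the time at which $\chi=L^{-1/4}$, or $\bar T$ if there is none.

Consider a window $r\le L^{B'}r_0$ with $B'$ fixed. Since $|Q_0X|\le C|Q_0\omega|$, (7) gives $H=\tilde O(\varepsilon)$ there for $Q=Q_0$. Thus $b_1=(1+o(1))r$, and $\log\frac\chi{1-\chi}$ decreases at rate at least $c$ in the time $s$. For large $B'$, the window therefore contains $[t_0,t_1)$.

In the window, $q_k\le m^{-1/2+o(1)}$ and, by (12), $|Q_0w_k|\le m^{-\alpha+o(1)}$. So, up to errors $m^{-3/2+o(1)}\zeta$, every neuron satisfies

$$
\dot a_k=b_k(\lambda_0+\gamma b_k^2),\qquad\dot b_k=a_k(\lambda_0+3\gamma b_k^2).
$$

We claim that $|a_k|<\chi a_1$ and $|b_k|<\chi b_1$ for $k\ge2$ and $t<t_1$. This holds at $t_0$ by (A3). Since $|\lambda_0|\le C/m=o(\chi^2b_1^2)$, both brackets above are largest in absolute value when $|b_k|=\chi b_1$. At a first time of equality we therefore have, up to the same errors, the corresponding one of

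$$
\tfrac d{dt}(|a_k|-\chi a_1)\le-\gamma\chi(1-\chi)b_1^2\big[(1+\chi)b_1-\tfrac13a_1\big],
$$

$$
\tfrac d{dt}(|b_k|-\chi b_1)\le-\gamma\chi(1-\chi)b_1^2\big[3(1+\chi)a_1-\tfrac13b_1\big].
$$

Both right sides are at most $-cL^{-2}m^{-3/2}$, which dominates the errors. The claim follows.

Thus $q_k\le C\chi r$ up to $t_1$, and $\int_{t_0}^{t_1}q_k^2\le C\log L$. If $t_1<\bar T$, then $q_k(t_1)\le CL^{-1/4}r(t_1)$. By (11) and the continuity argument of Step 1, $q_k\le2q_k(t_1)$ afterwards and $\int_{t_1}^{\bar T}q_k^2\le CL^{-1/2}$. This improves the last condition in (8) and shows that $q_k=\tilde O(m^{-1/2})$. ∎

We write $s_*=\log(r_*/r_0)=\frac12L-O(\log L)$ for the final value of $s$. We may decrease $r_*$ whenever needed.

### 5.2 Departure from the plateau

*Proof of Theorem 1.* **Step 1: the loss.** By Lemma 1(v), $R\ge R_{\rm lin}-o(1)$ before $t_0$. Afterwards,

$$
R_{\rm lin}-R=a_1r^3P(\omega)+O(r^6+1/m).
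$$

For small $\eta$, the time $T_\eta$ therefore comes before $r=r_*$. At that time $r\asymp\eta^{1/4}$ and $\eta=3^{-1/2}r^4P(\omega)(1+O(r^2))$.

The neurons $k\ge2$ contribute $O(\bar S^2)$ to $-\dot R=|\dot\theta|^2$. Using (10) and $|\nabla P|^2=9P^2(1+|X|^2)$, we obtain

$$
-\dot R(T_\eta)=3^{3/4}\big(4+3|X(\omega)|^2\big)\sqrt{P(\omega)}\;\eta^{3/2}\big(1+O(\sqrt\eta)\big).\tag{13}
$$

**Step 2: transverse growth.** Let $\phi=Q_0\omega$ and $\phi^*(s)=\varepsilon+\sup_{[0,s]}|\phi|$. Near $\omega_0$, (7) reads

$$
\phi'=A\phi+O(|\phi|^2+\nu\phi^*),
$$

where $A=\nabla^2P(\omega_0)/(3\gamma)-I$ on $\omega_0^\perp$. By (1), the top eigenvalue of $A$ is $\beta=2\alpha_{\rm c}-1$.

With high probability $|\phi(0)|\le\varepsilon$. Gronwall's inequality and (6) give

$$
\phi^*(s)\le C\varepsilon e^{\max(\beta,0)s}\qquad\text{as long as }\phi^*\le1/L.\tag{14}
$$

If $\beta\le0$, this shows that $\phi^*\le C\varepsilon$ throughout.

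Suppose $\beta>0$. Let $\phi_+$ be the projection of $\phi(0)$ onto the top eigenspace, and let $G(s)=|\phi_+|e^{\beta s}$. By (5), $|\phi_+|\ge\varepsilon L^{-3/4}$ with high probability, and

$$
G=(1+o(1))\,|\xi_+|\,r^\beta\,m^{\alpha_{\rm c}-\alpha}(2L)^{-\alpha_{\rm c}},\tag{15}
$$

where $\xi_+$ is the projection of $\xi$. Variation of constants gives

$$
e^{-\beta s}\phi(s)=e^{(A-\beta)s}\phi(0)+O\Big(\int_0^se^{-\beta s'}(\phi^*+\nu)\phi^*\,ds'\Big).
$$

Let $s_1=(\log L)^2$. By (14), the integral over $[0,s_1]$ is $O(\varepsilon/L)=o(|\phi_+|)$. The spectral gap then gives $\phi^*(s_1)\le2G(s_1)$. It also makes the first term equal to $\phi_++o(|\phi_+|)$ for $s\ge s_1$.

As long as $\phi^*\le3G$, the integral over $[s_1,s]$ is at most $C|\phi_+|(G+r^2+1/L)$. For small $\delta$ and $r_*$, a continuity argument therefore gives

$$
\phi^*\le3G,\qquad\phi=G\Big(\frac{\phi_+}{|\phi_+|}+O(G+r^2)+o(1)\Big)\qquad\text{for }s_1\le s\le s_*,\ G\le\delta.\tag{16}
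$$

**Step 3: the case $\alpha\ge\alpha_{\rm c}$.** By (14)–(16), $\phi^*(s_*)=o(1)$. So $|Q_0W|=o(1)$ up to $T_\eta$, by (7) and Proposition 1. In a further time $T$ the parameters move by at most $\sqrt{TR_{\rm lin}}$, so Lemma 1(iv) extends the bound. The slope follows from (13).

If $\beta>0$, then $rG/2\le|Q_0W|\le CG$ at $T_\eta$, and (15) gives the stated order.

**Step 4: the case $\alpha<\alpha_{\rm c}$.** By (15), $G$ reaches $\delta$ while $r$ is still a negative power of $m$. At that moment, for small fixed $\delta$,

$$
P(\omega)=\gamma\big(1+\tfrac32\phi\cdot A\phi+O(|\phi|^3)\big)\ge\gamma(1+\beta\delta^2).
$$

Afterwards $P(\omega)$ decreases by at most $C(r_*^2+1/L)$. For small $r_*$, we thus have $P(\omega)\ge\gamma(1+\beta\delta^2/2)$ at $T_\eta$.

Since $P(\pm\omega_0)=\pm\gamma$, this forces $|Q_0\omega|\ge c$, and so $|Q_0W|\ge c\eta^{1/4}$. The slope bound follows from (13) when $\eta_0$ is small. ∎

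**Corollary 1** (Committee teachers). *Let $\sigma=\tanh$. Let the coordinates of $x$ be i.i.d., bounded and symmetric, with a density and unit variance. Let $f=c_0\sum_{j\le d}\tanh(x_j)$, with $c_0>0$ chosen so that $|\mathbb E[fx]|=1$. Then $\alpha_{\rm c}=1$, and with high probability the following hold at $T_\eta$.*

*(i) If $\alpha\ge1$, then $\omega=d^{-1/2}(1,\dots,1)+o(1)$.*

*(ii) If $\frac12<\alpha<1$, then $\omega=e_j+O(\sqrt\eta)$ for a random $j$. The slope of the loss is $d^{1/4}(1+O(\sqrt\eta))$ times that in (i).*

*Proof.* The line through $\omega_0=d^{-1/2}(1,\dots,1)$ is invariant by permutation symmetry. We have $h=\sum_j\tilde h(x_j)$, where $\tilde h$ is odd and $\mathbb E[\tilde h(x_1)x_1]=0$. Since $\tilde h(z)/z$ strictly decreases in $|z|$, it follows that $\mathbb E[\tilde h(x_1)x_1^3]<0$.

Hence $P$ is a positive multiple of $\sum_j(w^j)^3$, where superscripts denote entries. This gives $A=I$, $\alpha_{\rm c}=1$ and (i).

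Let $\alpha<1$. When $G=\delta$, (16) gives $\omega=\omega_0+\delta\xi/|\xi|+O(\delta^2)+o(1)$. With probability tending to one as $\delta\to0$, one entry of $\xi/|\xi|$ exceeds all the others by $\sqrt\delta$. Then all entries of $\omega$ are positive, and one entry $\omega^j$ leads by at least $\delta^{3/2}/2$.

Along $X$ we have $(\log(\omega^j/\omega^i))'=(\omega^j-\omega^i)/\sum_l(\omega^l)^3$. So such points converge to $e_j$ uniformly. Since $\nu=o(1)$ at this stage, the true trajectory enters any given neighbourhood of $e_j$ in bounded $s$-time.

The linearization at $e_j$ is $-I$. From then on $|\omega-e_j|'\le-\frac12|\omega-e_j|+C\nu$, so $|\omega-e_j|\le Cr^2+o(1)$ at $T_\eta$. As $\delta$ is arbitrary, this holds with high probability. Finally use (13) and $P(e_j)=\sqrt d\,\gamma$. ∎

## 6 Secondary Descent Stage

In this section $\sigma=\tanh$. Fix

$$
\infty=\alpha_0>\alpha_1>\dots>\alpha_n>\alpha_{n+1}=\tfrac12,\qquad\tau_j=\frac1{2\alpha_j-1},
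$$

so that $0=\tau_0<\dots<\tau_{n+1}=\infty$.

**Theorem 2** (Prescribed thresholds). *Write $x=(x_1,x',x'')\in\mathbb R\times\mathbb R^n\times\mathbb R^n$. There are a measure $\rho$ with $2n+2$ atoms and a target depending only on $x_1$, satisfying Assumptions 1 and 3, with the following property. Let $0\le J\le n$ and $\alpha_{J+1}<\alpha<\alpha_J$. With high probability, $\theta(t)$ converges to a zero of $R$, and the limiting network $f_\infty$ satisfies*

$$
\sup_{|x|\le1}\Big|\frac{\partial f_\infty}{\partial x_i''}\Big|\quad
\begin{cases}\ \ge c,&i=J,\\ \ =o(1),&i\ne J,\end{cases}\qquad 1\le i\le n.
$$

We first make the leading neuron pass along a chain of saddles of $X$. The exponent $\alpha$ determines how far it gets before the plateau ends. We then show that the remaining training keeps it there.

### 6.1 A chain of saddles

Let $\mathbb R^d=U\times\mathbb R^n$ with $\omega_0\in U$, and call the last $n$ weight coordinates $y_1,\dots,y_n$. Suppose the data are unchanged by flipping the sign of any one of the last $n$ inputs. Then each hyperplane $\{y_i=0\}$ is invariant, and we denote its projection $Q$ by $Q_i$. Moreover

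$$
P=P|_U+3\sum_i\ell_i\,y_i^2
$$

for some linear forms $\ell_i$ on $U$. The $y_i$-component of $X$ is $\beta_i(\omega)y_i$, where $\beta_i=2\ell_i/P-1$. Let $U_j=\{y_i=0\text{ for all }i>j\}$.

We call $P$ a *relay* if $X$ has equilibria $\omega_1,\dots,\omega_n$, where $y_j>0$ is the only nonzero $y$-coordinate of $\omega_j$, such that:

- **(R1)** For $0\le j\le n$, $\omega_j$ is linearly stable within $U_j$, and $\beta_i(\omega_j)>0$ for $i>j$.
- **(R2)** For $0\le j<n$, the branch $y_{j+1}>0$ of the unstable manifold of $\omega_j$ in $U_{j+1}$ converges to $\omega_{j+1}$.
- **(R3)** For $1\le i\le n$, $\sum_{j<i}\beta_i(\omega_j)(\tau_{j+1}-\tau_j)=1$.

**Proposition 3** (The exponent selects the saddle). *Let $P$ be a relay and let $\alpha_{J+1}<\alpha<\alpha_J$. Fix a small enough radius $r$. With high probability, when the leading neuron reaches this radius we have, up to the sign of $y_J$,*

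$$
|\omega-\omega_J|\le Cr^2+o(1),\qquad|Q_iW|=o(1)\quad(1\le i\le n,\ i\ne J).
$$

*Proof.* Near $\omega_j$, let $\omega^{\rm s}$ be the projection of $\omega$ onto $U_j\cap\omega_j^\perp$, and let $\omega^{\rm u}=(y_i)_{i>j}$. Let $\mathcal B_j$ be the neighbourhood $\{|\omega^{\rm s}|,|\omega^{\rm u}|\le\delta\}$ of $\omega_j$. For small $\delta$, (R1) and (7) give in $\mathcal B_j$

$$
|\omega^{\rm s}|'\le-c|\omega^{\rm s}|+C(|\omega^{\rm u}|^2+\nu),\qquad\beta_i\ge c\ \ (i>j),\qquad\beta_i<0\ \ (i<j).\tag{17}
$$

We choose $r_*$ small after fixing $\delta$. Then $\mathcal B_j$ can be left only through $|\omega^{\rm u}|=\delta$. We identify each box with its mirror images.

**Step 1: growth of a waiting coordinate.** Suppose $[0,s]$ consists of visits to boxes $\mathcal B_j$ with $j<i$ and at most $n$ transits of bounded length. Then the integral of $\beta_i$ over any subinterval is at least $c$ times its length, minus $C$. By (7), the function $\tilde y=y_i\exp(-\int_0^s\beta_i)$ satisfies

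$$
|\tilde y'|\le C\nu\Big(\varepsilon e^{-cs}+\sup_{[0,s]}|\tilde y|\Big).
$$

We have $\int_0^{s_*}\nu e^{-cs}\le C/L$. By (5), $\varepsilon L^{-3/4}\le|y_i(0)|\le\varepsilon$ with high probability. Gronwall's inequality and (6) give

$$
\frac12\le\frac{y_i(s)}{y_i(0)\exp\int_0^s\beta_i}\le2.\tag{18}
$$

During a visit to $\mathcal B_j$, (18) gives $\int|\omega^{\rm u}|\le C$, and then (17) gives $\int|\omega-\omega_j|\le C$. So for $i>j$, $\log|y_i|$ increases by $\beta_i(\omega_j)$ times the elapsed time, up to $O(1)$.

**Step 2: the schedule.** Let $\mathcal L=\log(1/\varepsilon)$. Then

$$
s_*/\mathcal L\to1/(2\alpha-1)\in(\tau_J,\tau_{J+1}).
$$

We show by induction that, for $j\le J$, the visit to $\mathcal B_j$ begins at $s=(\tau_j+o(1))\mathcal L$. This is clear for $j=0$. During the $j$-th visit, Step 1 gives, at $s=\tau\mathcal L$ and for $i>j$,

$$
\frac{\log|y_i|}{\mathcal L}=-1+\sum_{l<j}\beta_i(\omega_l)(\tau_{l+1}-\tau_l)+\beta_i(\omega_j)(\tau-\tau_j)+o(1).\tag{19}
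$$

If $j<J$, then (R1) and (R3) show that the visit ends at $\tau=\tau_{j+1}+o(1)$. At that time $y_i=o(1)$ for $i>j+1$, and $\nu=o(1)$.

Centre the trajectories at this exit time and let $m\to\infty$. By Arzelà–Ascoli, subsequences converge locally uniformly. Each limit is an orbit of $X$ in $U_{j+1}$ that lies in $\mathcal B_j$ at all negative times and has $|y_{j+1}(0)|=\delta$. By (17) it tends to $\omega_j$ backward in time, so it is the orbit in (R2) up to reflections. The trajectory therefore enters $\mathcal B_{j+1}$ after a transit of bounded length. This completes the induction.

**Step 3: the last visit.** By (19), the visit to $\mathcal B_J$ lasts until $s_*$, and $\sup_{[0,s_*]}|y_i|=o(1)$ for $i>J$. So $|Q_iW|=o(1)$ for these $i$, by (7). The bound on $|\omega-\omega_J|$ follows from (17).

Now let $i<J$. Put $s^\circ=s_*-\sqrt L$ and $Y=\sup_{[s^\circ,s_*]}|y_i|$. By (17), $y_i(s^\circ)=o(1)$, and by (6), $\int_0^{s^\circ}\nu=o(1)$. For $s\ge s^\circ$ we have $\bar S\asymp r^4$ and $\nu\asymp r^2$. So for $Q=Q_i$,

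$$
H(s)\le CY+Ce^{-4(s-s^\circ)}+o(1),\qquad\int_{s^\circ}^{s_*}\nu H\le Cr_*^2Y+o(1).
$$

Since $\beta_i<0$, (7) gives $Y\le Cr_*^2Y+o(1)$, and hence $Y=o(1)$. At a fixed radius, therefore, $|Q_iW|\le CH=o(1)$. ∎

**Lemma 2** (Relays exist). *Let $U=\mathbb R\times\mathbb R^n$ have coordinates $(b,u)$, with $\omega_0=(1,0,0)$. There is a basis $v_1,\dots,v_n$ of $\mathbb R^n$ with the following property. For every small enough cubic form $P_1(b,u)$ without the monomials $b^3$ and $b^2u_i$, there are $c_j>0$ such that*

$$
P=b^3+3\sum_jc_j(b+v_j\cdot u)y_j^2+P_1(b,u)\tag{20}
$$

*is a relay.*

*Proof.* Hyperbolic equilibria and their local unstable manifolds persist and vary continuously under $C^1$-small perturbations [19]. A connection ending at a linearly stable equilibrium therefore persists too. So for each $j$, (R1) and (R2) are open conditions among cubic forms that are even in each $y_i$.

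**Step 1: a model form.** Choose a basis $l_1,\dots,l_n$ with $l_i\cdot l_j=2\alpha_i|l_j|^2$ for $j<i$. This is possible inductively, by adding to $e_i$ a suitable vector in the span of $l_1,\dots,l_{i-1}$. Since $2\alpha_i>1$, the lengths $|l_i|$ strictly increase.

For $P_\infty=3\sum_j(l_j\cdot u)y_j^2$, the equation $\nabla P_\infty=3w$ reads

$$
b=0,\qquad u=\sum_jy_j^2l_j,\qquad y_j(2l_j\cdot u-1)=0.
$$

It gives the equilibria $\omega_j=3^{-1/2}(0,l_j/|l_j|,\sqrt2e_j)$ for $j\ge1$. The eigenvalues at $\omega_j$ are as follows:

- $-2$ in the plane spanned by $l_j$ and the $y_j$-axis;
- $-1$ in the directions of $U$ orthogonal to $l_j$;
- $\beta_i(\omega_j)=l_i\cdot l_j/|l_j|^2-1$ in the direction $y_i$, for $i\ne j$.

The last is negative for $i<j$ and equals $2\alpha_i-1$ for $i>j$. So (R1) holds for $j\ge1$.

The orbit in (R2) lies in the subspace where only $y_j$ and $y_{j+1}$ can be nonzero. An equilibrium with both nonzero would have $(l_{j+1}-l_j)\cdot u=0$. This is impossible, because $l_{j+1}-l_j$ has a positive inner product with both $l_j$ and $l_{j+1}$. Since $P_\infty$ increases along the orbit, the orbit converges to $\omega_{j+1}$. So (R2) holds for $j\ge1$.

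**Step 2: the first connection.** In (20), take $v_j=\Gamma l_j/\alpha_j$ and $c_j=\varrho_j\alpha_j$. Then $P/\Gamma\to P_\infty$ as $\Gamma\to\infty$ and $\varrho\to(1,\dots,1)$, uniformly for bounded $P_1$. Hence (R1) and (R2) hold for $j\ge1$ when $\Gamma$ is large and $\varrho$ lies in a small compact neighbourhood $\mathcal T$ of $(1,\dots,1)$. We take $\mathcal T$ so small that all $c_j>\frac12$.

Let $P_1=0$. The eigenvalues at $\omega_0$ are $-1$ and $2c_i-1$, so (R1) holds for $j=0$. In $U_1$, a nonzero solution of $\nabla P=3w$ is either $\omega_0$ or satisfies

$$
c_1y_1^2=b(1-b)>0,\qquad u=b(1-b)v_1,\qquad b+|v_1|^2b(1-b)=\frac1{2c_1}.
$$

The left side of the last equation is concave and runs from $0$ to $1$ on $[0,1]$, so there is exactly one root. The only equilibria in $U_1$ are thus $\omega_0$, $\omega_1$ and the mirror image of $\omega_1$. This gives (R2) for $j=0$.

For fixed $\Gamma$, both properties persist for small $P_1$, uniformly on $\mathcal T$. The excluded monomials ensure that $\omega_0$ remains an equilibrium with $P(\omega_0)=1$.

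**Step 3: the timing.** For $j<i$, write $\beta_i(\omega_j)+1=\varrho_ik_{ij}$. Then $k_{i0}=2\alpha_i$. For $j\ge1$, $k_{ij}$ depends on $\varrho$ only through $\varrho_j$, and it tends to $2\alpha_i$ as $\Gamma\to\infty$ and $\varrho_j\to1$. Condition (R3) becomes

$$
\varrho_i\sum_{j<i}k_{ij}(\tau_{j+1}-\tau_j)=1+\tau_i=2\alpha_i\tau_i.
$$

This determines $\varrho_1,\varrho_2,\dots$ in turn. The solution lies in $\mathcal T$ for large $\Gamma$, uniformly for bounded $P_1$. Fix such a $\Gamma$, and then take $P_1$ small. ∎

### 6.2 Convergence to an interpolant

**Proposition 4** (The selection is permanent). *Suppose $L^2(\rho)$ is spanned by the linear functions and one unit vector $h_0$ orthogonal to them. Let $f=\omega_0\cdot x+\kappa h_0$ with $\kappa>0$, and assume the hypotheses of Proposition 3. If $\kappa$ is small enough, then with high probability $\theta(t)$ converges to a zero of $R$. In the limit, up to the sign of $y_J$,*

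$$
a_1\asymp r\asymp\kappa^{1/4},\qquad|\omega-\omega_J|\le C\sqrt\kappa,\qquad\sum_{k\ge2}q_k^4=o(1),\qquad|Q_iW|=o(1)\quad(1\le i\le n,\ i\ne J).
$$

*Here and in the proof, constants do not depend on $\kappa$.*

*Proof.* Write $P=\kappa\bar P$. Neither $\bar P$ nor $X$ depends on $\kappa$. Let

$$
M(w)=\mathbb E[h_0\sigma(w\cdot x)]=\bar P(w)+O(|w|^5).
$$

In the orthonormal basis $(\Sigma^{-1/2}x,h_0)$, the residual $F$ has coordinates $\tilde\lambda=\Sigma^{-1/2}\lambda$ and $\vartheta=\kappa-\sum_ka_kM(w_k)$. They satisfy $\frac d{dt}(\tilde\lambda,\vartheta)=-\Theta\,(\tilde\lambda,\vartheta)$, where $\Theta$ is the Gram matrix of their gradients in $\theta$. Its blocks are

$$
\Theta_{11}=\Sigma^{1/2}(|\mathbf a|^2I+WW^{\sf T})\Sigma^{1/2}+O(S),\qquad\Theta_{12}=O(S),
$$

$$
\Theta_{22}=\sum_k\big(M(w_k)^2+a_k^2|\nabla M(w_k)|^2\big).
$$

So whenever $|\mathbf a|^2\ge\frac12$ and $S$ is small,

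$$
\tfrac d{dt}|\tilde\lambda|\le-c|\tilde\lambda|+CS|\vartheta|.\tag{21}
$$

Let $t_2$ be the time at which $r$ reaches a fixed radius $r_2\le\kappa^{1/4}$. By Propositions 2 and 3, we can choose $r_2$ so small that $\kappa/2\le\vartheta\le2\kappa$ on $[t_0,t_2]$, while $|\omega-\omega_J|\le\sqrt\kappa$ and $0.3\le a_1^2/r^2\le0.4$ at $t_2$. Since $t_2-t_0\to\infty$, (21) gives $|\tilde\lambda|\le C\vartheta r^4$ at $t_2$.

Fix a large constant $C_2$. Continue from $t_2$ for as long as

$$
|\tilde\lambda|<C_2\vartheta r^4,\qquad\tfrac{r_2}2<r<\kappa^{1/5},\qquad\tfrac r2<a_1<2r,\qquad\bar P(\omega)>\tfrac12\bar P(\omega_J),
$$

and each neuron $k\ge2$ has moved by less than $q_k(t_2)/20$. On this interval, $|\mathbf a|^2\ge\frac12$, $S\le Cr^4$ and $\Theta_{22}\asymp r^6$. For small $\kappa$ we obtain

$$
-\dot\vartheta\asymp r^6\vartheta,\qquad\dot a_1=\vartheta r^3\big(\bar P(\omega)+O(r^2)\big),\qquad\dot w_1=\vartheta a_1r^2\big(\nabla\bar P(\omega)+O(r^2)\big).
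$$

In particular $\vartheta$ stays positive and $\dot r\asymp\vartheta r^3$. We now improve each condition.

- By (21), the ratio $|\tilde\lambda|/(\vartheta r^4)$ decreases whenever it exceeds a constant independent of $C_2$.
- Since $0<\vartheta=\kappa-a_1M(w_1)+o(1)$, we have $r\le C\kappa^{1/4}$.
- We have $d(a_1^2)/d(r^2)=\frac13+O(r^2)$ and $\omega'=X+O(r^2)$. So the bounds on $a_1$ persist, and $\bar P(\omega)$ decreases by at most $C\sqrt\kappa$.
- For $k\ge2$, $|(\dot a_k,\dot w_k)|\le C(|\lambda|+\vartheta q_k^2)q_k$. Here $\int|\lambda|\,dt\le C\sqrt\kappa$, $\int\vartheta\,dt\le C/r_2^2$ and $q_k=\tilde O(m^{-1/2})$. So the relative displacement is $O(\sqrt\kappa)+o(1)$.

The conditions therefore hold for all $t\ge t_2$. Thus $\vartheta$, $R$ and $|\dot\theta|$ decay exponentially at a rate independent of $m$. In the limit $\vartheta=0$, which gives $r\asymp\kappa^{1/4}$.

For $i\ne J$, Lemma 1(iv) keeps $|Q_iW|=o(1)$ on every bounded time interval after $t_2$. The uniform exponential convergence extends this to all $t\ge t_2$. Finally, (17) holds with $r^2$ in place of $\nu$ and with constants independent of $\kappa$. It gives $|\omega-\omega_J|\le C\sqrt\kappa$. ∎

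*Proof of Theorem 2.* Let $\Xi$ be a centred random vector in $\mathbb R^{2n}$. Define the data by

$$
(x,h_0)=\begin{cases}\big((\tfrac12,0),\ 1\big)&\text{with probability }\tfrac45,\\[2pt] \big(2(1,\Xi),\ -1\big)&\text{with probability }\tfrac15,\end{cases}
$$

and $f=x_1+\kappa h_0$. Then $\Sigma e_1=e_1$, $\mathbb E[h_0x]=0$, and the line $\mathbb Re_1$ is invariant. For $w=(b,z)$ with $z=(u,y)$, direct calculation gives

$$
P(w)=\frac\kappa2\Big(b^3+\frac{16}{15}\,\mathbb E\big[3b(z\cdot\Xi)^2+(z\cdot\Xi)^3\big]\Big).\tag{22}
$$

Take $v_j$ from Lemma 2. Let $\Xi$ take each of the $2n$ values

$$
\Big(v_j,\ \pm\sqrt{15c_j/(16p)}\;e_j\Big)
$$

with probability $p/2$, and the value $\big(-\frac p{1-np}\sum_jv_j,\,0\big)$ with probability $1-np$.

Then $2P/\kappa$ has the form (20), with $P_1=O(p)$ independent of the $c_j$. Fix a small $p$, and choose the $c_j$ by Lemma 2. The $2n+2=d+1$ atoms span $\mathbb R^d$ and have the required reflection symmetries. So Proposition 4 applies for small fixed $\kappa$.

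For $i\ne J$, we have $|\partial f_\infty/\partial x_i''|\le|\mathbf a||Q_iW|=o(1)$. For $i=J$, the values of this derivative at $x=0$ and at $x=\omega$ differ by

$$
a_1r\,y_J(\omega)\tanh^2r+o(1),
$$

whose absolute value is at least $c\kappa$. ∎

**Remark** (Three whitened points). The data above need not have $\Sigma=I$, but a permanent transition also occurs under that assumption of [1]. Take the points $(\frac12,0)$ and $(2,\pm\sqrt5)$ with masses $\frac45,\frac1{10},\frac1{10}$, and with labels $\frac12+\kappa$ and $2-\kappa$.

Here $\Sigma=I$, and (22) gives $P\propto b^3+4by^2$. On the unit circle this equals $4b-3b^3$, so $P$ is a relay with $\alpha_1=\frac43$ and $\omega_1=\frac13(2,\sqrt5)$. Proposition 4 applies for small $\kappa$. If $\alpha>\frac43$, the trained network asymptotically ignores $x_2$. If $\frac12<\alpha<\frac43$, its nonlinear neuron points within $O(\sqrt\kappa)$ of the direction of one of the two points $(2,\pm\sqrt5)$.

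## 7 Summary

Under Assumptions 1–3, condensation survives the secondary plateau exactly when $\alpha\ge\alpha_{\rm c}$. The threshold is visible in the slope of the loss and in the first nonlinear feature. On suitable finite data sets, any finite list of exponents occurs as the list of thresholds at which the final interpolant switches between input variables.

The results require exact invariance of the condensation line and $P(\omega_0)>0$. We have not treated approximate symmetry or the case $P(\omega_0)\le0$. The behaviour at infinite time is proved only for data on which one nonlinear neuron completes the fit.

## Appendix: Estimates on the Initialization

The flow is unchanged by relabelling neurons or by replacing $(a_k,w_k)$ with $(-a_k,-w_k)$. We may therefore assume $g_1=\max_k|g_k|$. This operation depends only on $g=(g_k)$, so $\xi=m^\alpha Q_0w_1(0)$ is still standard Gaussian in $\omega_0^\perp$. The following hold with high probability.

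**(A1)** Every entry of $\theta(0)$ is $O(\sqrt L\,m^{-\alpha})$, and

$$
|\theta(0)|\le C\varepsilon,\qquad|g|^2=m+\tilde O(\sqrt m),\qquad\sum_kg_k^6\le Cm,\qquad|Q_0W(0)g|=\tilde O(\varepsilon).
$$

**(A2)** At most $m\exp(-\sqrt L/4)$ indices have $|g_k|>L^{1/4}$.

**(A3)** $g_1=(1+o(1))\sqrt{2L}$ and $\max_{k\ge2}|g_k|\le(1-2L^{-2})g_1$.

Statement (A1) follows from Gaussian tail bounds, Chebyshev's inequality, and the independence of $g$ and $Q_0W(0)$. Statement (A2) follows from Markov's inequality. Statement (A3) follows from classical extreme value theory [20]: $g_1/\sqrt{2L}\to1$ in probability, and $\sqrt{2L}$ times the gap between the two largest $|g_k|$ converges in law to a standard exponential variable.
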